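\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\sloppy

\title{$K$-User Gaussian Interference Channel with a Common Message: The Low Interference Capacity Region Above a Threshold Common Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $K$-user Gaussian interference channel with one additional message that all transmitters know and all receivers want. In a low interference regime we determine the capacity region exactly, for all private rates, whenever the common rate is at least an explicit threshold. It is optimal to send the private messages at the least powers that support them with interference treated as noise, and to beamform the common message with the remaining power. The result applies, after sufficient scaling down, to every pattern of cross gains in which no product $c_{jk}c_{kj}$ is zero or negative. This includes all positive patterns and almost all complex ones. If the largest cross gain is $c$ and the powers are comparable to $P$, the threshold is $O(c^2(1+c^2P)^4)$ whenever this quantity is small. For the symmetric channel we show that the best possible threshold has order $c^2$ at fixed power, and we find its exact growth rate for $P=c^{-\beta}$, $0\le\beta<3$. The region below the threshold is not determined.
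\end{abstract}

\section{Introduction}\label{sec:intro}

The capacity region of the two-user Gaussian interference channel is known under strong interference \cite{Sato81}, and to within one bit in general \cite{Etkin08}. For weak cross gains, the exact results mostly concern single boundary points. Treating interference as noise at full power achieves the sum capacity in a low interference regime, both for two users \cite{Annapureddy09,Shang09,Motahari09} and for $K$ users \cite{Shang08}. Tan and Jafar \cite{TanJafar26} recently enlarged the two-user regime.

The situation is similar when the transmitters also share a message intended for all receivers \cite{Tan80,Jiang08}. For two users, the capacity region is known under strong interference \cite{Maric07} and to within one bit in general \cite{Vaze12}, and the sum capacity is known under mixed interference \cite{Farsani12}. The work closest to ours is by Geng and Liu \cite{GengLiu14}. They found the sum capacity of the symmetric two-user channel in a low interference regime, where it is attained at common rate zero. This leaves open how best to transmit when a common message actually has to be delivered.

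In this paper we answer that question for any number of users, under low interference and above a threshold common rate $R_0^*$. For positive cross gains the answer has a closed form. Given private rates $R_1,\dots,R_K$, let $Q_1,\dots,Q_K$ be the least powers that support them with interference treated as noise. Under the explicit conditions of Theorem \ref{thm:main}, a tuple with $R_0\ge R_0^*$ is achievable if and only if these powers exist, meet the power constraints $Q_j\le P_j$, and satisfy
\begin{equation}\label{eq:intro}
R_0\le\min_k\frac12\log\left(1+\frac{\bigl(\sum_jc_{kj}\sqrt{P_j-Q_j}\bigr)^2}{1+\sum_jc_{kj}^2Q_j}\right).
\end{equation}
For example, take two users with cross gain $0.1$ and an SNR of $10$ dB. The common rate can be as large as $1.85$ bits, and \eqref{eq:intro} gives the capacity region for every $R_0\ge0.06$ bit. We know of no earlier exact description of the full trade-off among the common and private rates under weak interference, even for $K=2$.

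We also prove that a threshold is necessary, and that ours has the right order for the symmetric channel. We make no claim of optimality below the threshold. In particular, we do not solve the case $R_0=0$.

The converse uses several known tools. Genie signals with correlated noise come from \cite{Annapureddy09,Shang09,Motahari09}, and the $K$-user condition on their variances is of the type used in \cite{Shang08}. Trading the conditional variance of the inputs against their correlation follows \cite{GengLiu14}. Our estimation step is related to the bound on a conditional entropy by an entropy derivative in \cite{TanJafar26}.

What is new is the way these tools are made tight on a whole boundary. Without a common message, a transmitter that backs off has spare power at no cost, and our bound cannot be tight there. With a common message, private power always costs beamforming gain. We bound this cost from below for all transmitters simultaneously, and show that it outweighs what any other code can gain.

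\subsection{Organization}

Section \ref{sec:model} gives the model. Section \ref{sec:upper} proves an upper bound on weighted sum rates. Section \ref{sec:tight} presents the coding scheme and the capacity theorem. Section \ref{sec:threshold} studies how large the common rate must be, and Section \ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

There are $K\ge2$ transmitter-receiver pairs, with
\begin{equation}
Y_k=X_k+S_k,\qquad S_k=\sum_{j\ne k}c_{kj}X_j+Z_k .
\end{equation}
The channel is real or complex. In both cases $n$ is the number of real dimensions in a block, and rates and powers are measured per real dimension. Logarithms are natural. The noise $Z_k$ is white Gaussian with unit variance per real dimension, and the input blocks satisfy $\frac1n\E\|X_j\|^2\le P_j$, where $P_j>0$.

The messages $W_0,\dots,W_K$ are independent and uniform, with rates $R_0,\dots,R_K$. Transmitter $k$ knows $(W_0,W_k)$, and receiver $k$ must decode this pair. The capacity region $\mathcal C$ is the closure of the set of tuples achievable with vanishing average error probability.

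Put $c_{kk}=1$ and let $\bc_k=(c_{k1},\dots,c_{kK})$ be a row vector. The matrix $A$ has entries $a_{kj}=|c_{kj}|^2$ for $j\ne k$ and $a_{kk}=0$. A \emph{power allocation} is a vector $Q$ with $0\le Q_j\le P_j$. For such a vector, define
\begin{equation}
s_k=1+(AQ)_k,\qquad y_k=s_k+Q_k,\qquad v_k=\sqrt{P_k-Q_k}.
\end{equation}
Let $\mathcal S(Q)$ be the set of positive semidefinite $K\times K$ matrices $\Sigma$, over the field of the channel, with $\Sigma_{jj}=v_j^2$ for all $j$.

\section{Upper Bound for Weighted Sum Rates}\label{sec:upper}

For $\omega\in\mathbb R_+^K$, let $M$ be the Hermitian matrix with
\begin{equation}
M_{ij}=\sum_k\omega_k\bar c_{ki}c_{kj}\quad(i\ne j),\qquad M_{jj}=0 .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $Q$ be a power allocation, let $\Sigma\in\mathcal S(Q)$, and put $t_k=y_k+\bc_k\Sigma\bc_k^*$. Let $\omega,\mu,p\in\mathbb R_+^K$, let $u_k>s_k^2$, and put $\kappa_k=(Q_k+u_k)/(u_k-s_k)$. Suppose that, for all $j$ and $k$,
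\begin{gather}
\diag(\mu)\succeq M,\qquad \tr\bigl[(\diag(\mu)-M)\Sigma\bigr]=0,\label{eq:B}\\
p_j=\mu_j+\sum_ia_{ij}\frac{\omega_it_i+p_iQ_i}{s_i},\label{eq:S}\\
\frac{s_k^2}{u_k}+\sum_ia_{ki}u_i\le1,\label{eq:U}\\
\mu_j\ge\sum_ia_{ij}\kappa_ip_i.\label{eq:P}
\end{gather}
Then every tuple in $\mathcal C$ satisfies
\begin{equation}\label{eq:upper}
\sum_k\omega_kt_k\left(R_0+R_k-\frac12\log\frac{t_k}{s_k}\right)+\sum_kp_ky_k\left(R_k-\frac12\log\frac{y_k}{s_k}\right)\le0 .
\end{equation}
\end{theorem}

The number $\mu_j$ is the price of private power at transmitter $j$, measured in lost beamforming gain. Condition \eqref{eq:P} requires every price to be high enough. The proof rests on the following lemma.

\begin{lemma}\label{lem:entropy}
Assume $u_k>s_k^2$ and \eqref{eq:U}. Let $X_1,\dots,X_K$ be independent blocks with finite second moments, and put $d_j=\frac1n\E\|X_j-\E X_j\|^2-Q_j$. There are real numbers $f_j\le d_j$ such that, for every $k$,
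\begin{align}
\frac2nh(S_k)&\ge\log(2\pi es_k)+\frac{(Af)_k}{s_k},\label{eq:L1}\\
\frac2nI(X_k;Y_k)&\le\log\frac{y_k}{s_k}+\frac1{y_k}\left[f_k-\frac{Q_k}{s_k}(Af)_k+\kappa_k\bigl(A(d-f)\bigr)_k\right].\label{eq:L2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $\mathsf N(V)=e^{2h(V)/n}/(2\pi e)$ for the entropy power. Let $U_j=X_j+\tilde Z_j$, where the $\tilde Z_j$ are white Gaussian with variances $u_j$, independent of each other and of the inputs. Set
\[
\tau_j=Q_j+u_j,\qquad f_j=\tau_j\log\bigl(\mathsf N(U_j)/\tau_j\bigr).
\]
Since $\mathsf N(U_j)\le\tau_j+d_j$, we have $f_j\le d_j$.

First consider the interference. Let $z\ge\sum_ja_{kj}u_j$ be positive, and let $S^{(z)}$ be $\sum_{j\ne k}c_{kj}X_j$ plus independent white Gaussian noise of variance $z$. It has the same law as $\sum_{j\ne k}c_{kj}U_j$ plus independent noise of variance $z_0=z-\sum_ja_{kj}u_j$. The entropy power inequality gives
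\[
\mathsf N(S^{(z)})\ge z_0+\sum_ja_{kj}\tau_je^{f_j/\tau_j}.
\]
The weights $z_0$ and $a_{kj}\tau_j$ add up to $s_k-1+z$. By Jensen's inequality,
\begin{equation}\label{eq:epi}
\log\mathsf N(S^{(z)})\ge\log(s_k-1+z)+\frac{(Af)_k}{s_k-1+z}.
\end{equation}
The choice $z=1$ is allowed by \eqref{eq:U} and proves \eqref{eq:L1}.

Next fix $k$, and drop it from the subscripts where possible. Couple the channel noise to the genie noise by $Z=(s/u)\tilde Z+N$, where $N$ is independent Gaussian noise of variance $1-s^2/u$. Put $\theta=1-s/u$ and $S'=\sum_{j\ne k}c_{kj}X_j+N$. Then
\[
Y=(s/u)U+\theta X+S',
\]
and $S'$ is independent of $(X,U)$. Hence
\begin{equation}\label{eq:genie}
I(X;Y)\le I(X;U)+I(X;Y|U)=I(X;U)+h(\theta X+S'|U)-h(S').
\end{equation}
By the definition of $f_k$, and by \eqref{eq:epi} with $z=1-s^2/u$,
\begin{equation}\label{eq:two}
\frac2nI(X;U)=\log\frac\tau u+\frac{f_k}\tau,\qquad
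\frac2nh(S')\ge\log(2\pi e\theta s)+\frac{(Af)_k}{\theta s}.
\end{equation}

For the remaining term, let $\varepsilon=\frac1n\E\|X-\E[X|U]\|^2$. The Fisher information of $U$ satisfies $J(U)/n=1/u-\varepsilon/u^2$ \cite{Guo05} and Stam's inequality $\mathsf N(U)J(U)\ge n$ \cite{Dembo91}. Therefore
\[
\frac1u-\frac\varepsilon{u^2}\ge\frac{e^{-f_k/\tau}}\tau\ge\frac1\tau-\frac{f_k}{\tau^2},
\qquad\text{so}\qquad
\varepsilon\le\frac{uQ}\tau+\frac{u^2f_k}{\tau^2}.
\]
The error per dimension in estimating $\theta X+S'$ from $U$ is thus
\[
\theta^2\varepsilon+\theta s+(Ad)_k\le\frac y\kappa+\frac{f_k}{\kappa^2}+(Ad)_k,
\]
where we used $\theta u=\tau/\kappa$ and $\theta^2uQ/\tau+\theta s=y/\kappa$. The Gaussian maximum entropy bound and the concavity of the logarithm give
\begin{equation}\label{eq:three}
\frac2nh(\theta X+S'|U)\le\log\frac{2\pi ey}\kappa+\frac1y\left[\frac{f_k}\kappa+\kappa(Ad)_k\right].
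\end{equation}
Insert \eqref{eq:two} and \eqref{eq:three} into \eqref{eq:genie}. Inequality \eqref{eq:L2} follows from the identities
\[
\frac{\tau y}{u\kappa\theta s}=\frac ys,\qquad
\frac1\tau+\frac1{\kappa y}=\frac1y,\qquad
\frac y{\theta s}=\frac Qs+\kappa .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
The inputs are independent given $W_0$. Along a reliable sequence of codes, Fano's inequality gives
\begin{equation}\label{eq:fano}
nR_k\le I(X_k;Y_k|W_0)+o(n),\qquad
n(R_0+R_k)\le h(Y_k)-h(S_k|W_0)+o(n).
\end{equation}
Apply Lemma \ref{lem:entropy} for each value of $W_0$ and average. The bounds are affine in $(d,f)$. So \eqref{eq:L1} and \eqref{eq:L2} hold for $h(S_k|W_0)$ and $I(X_k;Y_k|W_0)$, with some $f\le d$ and
\[
d_j=q_j-Q_j,\qquad q_j=\tfrac1n\E\|X_j-\E[X_j|W_0]\|^2 .
\]

To bound $h(Y_k)$, let $C_{ij}=\frac1n\E[X_j^*X_i]$. By conditional independence, $C=\Sigma'+\diag(q)$, where $\Sigma'\succeq0$ is the corresponding matrix for the conditional means. Put $C^\circ=\Sigma+\diag(Q)$. Then $t_k=1+\bc_kC^\circ\bc_k^*$ and $C_{jj}\le P_j=C^\circ_{jj}$. We obtain
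\begin{align}
\sum_k\omega_kt_k\left[\frac2nh(Y_k)-\log(2\pi et_k)\right]
&\le\sum_k\omega_k\bc_k(C-C^\circ)\bc_k^*\nonumber\\
&\le\tr[M(\Sigma'-\Sigma)]\nonumber\\
&\le\sum_j\mu_j(\Sigma'_{jj}-\Sigma_{jj})\le-\sum_j\mu_jd_j.\label{eq:beam}
\end{align}
The first step is the maximum entropy bound with $\log x\le x-1$. The second drops the nonpositive diagonal terms. The third is \eqref{eq:B}, and the last uses $\Sigma'_{jj}\le P_j-q_j$.

Now combine \eqref{eq:fano}, \eqref{eq:beam} and the averaged lemma. Up to $o(1)$, twice the left side of \eqref{eq:upper} is at most
\[
-\sum_j\mu_jd_j+\sum_jf_j\left[p_j-\sum_ia_{ij}\frac{\omega_it_i+p_iQ_i}{s_i}\right]+\sum_j(d_j-f_j)\sum_ia_{ij}\kappa_ip_i .
\]
By \eqref{eq:S}, this equals
\[
-\sum_j(d_j-f_j)\Bigl[\mu_j-\sum_ia_{ij}\kappa_ip_i\Bigr],
\]
which is nonpositive by $f\le d$ and \eqref{eq:P}.
\end{IEEEproof}

\section{Tightness of the Upper Bound in the Low Interference Regime}\label{sec:tight}

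We begin with the lower bound. For a power allocation $Q$, define
\begin{equation}\label{eq:rates}
r_0(Q)=\max_{\Sigma\in\mathcal S(Q)}\min_k\frac12\log\left(1+\frac{\bc_k\Sigma\bc_k^*}{y_k}\right),\qquad
r_k(Q)=\frac12\log\frac{y_k}{s_k}\quad(k\ge1).
\end{equation}
The maximization is the semidefinite program of multicast transmission \cite{Sidiropoulos06}. We always have $\bc_k\Sigma\bc_k^*\le(\sum_j|c_{kj}|v_j)^2$. For nonnegative gains, therefore, $\Sigma=vv^T$ is optimal and $r_0(Q)$ is the right side of \eqref{eq:intro}.

Let $\mathcal R$ be the set of nonnegative tuples such that, for some power allocation $Q$, $R_k\le r_k(Q)$ for $k=0,\dots,K$.

\begin{lemma}\label{lem:inner}
$\mathcal R\subseteq\mathcal C$. Moreover, if $R_k=r_k(Q)$ for $k\ge1$ and $\Gamma=\diag(e^{2R_k}-1)_{k\ge1}$, then $\Gamma A$ has spectral radius less than one, and
\begin{equation}\label{eq:power}
Q=(I-\Gamma A)^{-1}\Gamma\mathbf 1 .
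\end{equation}
\end{lemma}

\begin{IEEEproof}
Send $W_0$ with a Gaussian codebook of covariance $\Sigma$ across the transmitters. Add independent Gaussian codewords of powers $Q_j$ for the private messages. Receiver $k$ decodes $W_0$, cancels it, and decodes $W_k$, each time treating all other signals as noise. This achieves \eqref{eq:rates}.

For the second claim, note that $\Gamma=\diag(Q_k/s_k)$. The nonnegative matrix $A\Gamma$ maps the positive vector $s$ to $s-\mathbf 1$. Hence $A\Gamma$, and so also $\Gamma A$, has spectral radius less than one. Solving $Q=\Gamma(\mathbf 1+AQ)$ gives the familiar power control formula \eqref{eq:power} of \cite{Foschini93}.
\end{IEEEproof}

To state the main result, put $m=K-1$, $P=\max_jP_j$, $P_{\min}=\min_jP_j$, and
\[
c=\max_{j\ne k}|c_{kj}|,\qquad\gamma=c\sqrt m,\qquad\sigma=1+\gamma^2P,\qquad b=2c+(m-1)c^2 .
\]
We also need a number $\ell$ that measures the guaranteed beamforming gain. If all cross gains are positive, set
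\[
\ell=c_0\bigl(1+(m-1)c_0\bigr),\qquad c_0=\min_{j\ne k}c_{kj}.
\]
Otherwise set
\[
\ell=\frac{\max\{\delta,0\}^2}{Kmb},\qquad
\delta=\min_{j\ne k}\,\min_{0\le x\le1}|c_{kj}+x\bar c_{jk}|-(m-1)c^2 .
\]

\begin{theorem}\label{thm:main}
Suppose that $\ell>0$ and $2\gamma\sigma\le1$. Let $\eta>0$ satisfy $\eta^2P\le P_{\min}$ and
\begin{equation}\label{eq:eta}
\ell\eta^2\ge\gamma^2\,\frac{1+2\gamma^2P(1-\eta^2)}{1-\gamma}\,\bigl[b\sigma+c^2(P+\sigma)\eta\bigr].
\end{equation}
Define
\begin{equation}\label{eq:threshold}
R_0^*=\frac12\log\left(1+\frac{(\eta+mc)^2P}{1+P_{\min}-\eta^2P}\right).
\end{equation}
Then
\[
\mathcal C\cap\{R_0\ge R_0^*\}=\mathcal R\cap\{R_0\ge R_0^*\}.
\]
More explicitly, a tuple with $R_0\ge R_0^*$ lies in $\mathcal C$ if and only if $\Gamma A$ has spectral radius less than one, the vector $Q$ in \eqref{eq:power} is a power allocation, and $R_0\le r_0(Q)$.
\end{theorem}

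For a symmetric channel, $2\gamma\sigma\le1$ is the low interference condition of \cite{Shang08}. As an illustration, take $K=2$, both cross gains equal to $0.1$, and equal powers. For $P=10$, the value $\eta=0.18$ satisfies \eqref{eq:eta} and gives $R_0^*<0.06$ bit. For $P=100$, the value $\eta=0.51$ gives $R_0^*<0.3$ bit, while the largest common rate exceeds $3.46$ bits.

We first record what the theorem says about a fixed pattern of gains.

\begin{corollary}\label{cor:pattern}
Fix $K$, a bound $\Lambda$ on $P/P_{\min}$, and numbers $g_{kj}$, $j\ne k$, with $\max|g_{kj}|=1$ and
\begin{equation}\label{eq:phase}
g_{kj}g_{jk}\notin(-\infty,0]\qquad\text{for all }j\ne k .
\end{equation}
There are constants $\epsilon_0,C_0>0$, depending only on these data, with the following property. If $c_{kj}=cg_{kj}$ with $c>0$ and $c(1+c^2P)^2\le\epsilon_0$, then $\mathcal C$ and $\mathcal R$ coincide on
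\[
R_0\ge C_0\,c^2(1+c^2P)^4 .
\]
\end{corollary}

\begin{IEEEproof}
If $g_{kj}+x\bar g_{jk}=0$ with $x\ge0$, then $g_{kj}g_{jk}=-x|g_{jk}|^2$, which \eqref{eq:phase} excludes. Hence there is a constant $\ell_0>0$ such that $\ell\ge\ell_0c$ for small $c$.

Note that $\sigma\le m(1+c^2P)$. For small $\epsilon_0$ we have $2\gamma\sigma\le1$, $b\le3c$ and $c^2(P+\sigma)\le2\sigma$, and the fraction in \eqref{eq:eta} is at most $4\sigma$. So \eqref{eq:eta} follows from $\ell_0\eta^2\ge4mc\sigma^2(3c+2\eta)$. This holds for $\eta=\max\{1,20m/\ell_0\}\,c\sigma^2$, since then $\eta\ge c$. Decrease $\epsilon_0$ until $\eta^2\le1/(2\Lambda)$. Then \eqref{eq:threshold} gives $R_0^*\le\Lambda(\eta+mc)^2$, which has the stated order.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

We verify the conditions of Theorem \ref{thm:upper} at every allocation with $r_0(Q)\ge R_0^*$. The first step is to bound the prices $\mu_j$ on both sides.

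\begin{lemma}\label{lem:price}
Assume the hypotheses of Theorem \ref{thm:main}, and let $r_0(Q)\ge R_0^*$. Then $v_j\ge\eta\sqrt P$ for all $j$. Moreover, there are $\Sigma\in\mathcal S(Q)$ and $\omega,\mu\in\mathbb R_+^K$, with $\Omega:=\sum_k\omega_k>0$, such that \eqref{eq:B} holds, $\frac12\log(t_k/y_k)=r_0(Q)$ whenever $\omega_k>0$, and
\begin{equation}\label{eq:pricebounds}
\min_j\mu_j\ge\Omega\ell\eta,\qquad\sum_j\mu_j\le\Omega mb/\eta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose $v_j<\eta\sqrt P$. Then $\bc_j\Sigma\bc_j^*<(\eta+mc)^2P$ for every $\Sigma\in\mathcal S(Q)$, and $y_j>1+P_{\min}-\eta^2P$. This contradicts $r_0(Q)\ge R_0^*$. The first claim follows, and with it $\eta\le v_i/v_j\le1/\eta$ for all $i,j$.

Next consider any triple $(\Sigma,\omega,\mu)$ that satisfies \eqref{eq:B}. If the product of two positive semidefinite matrices has trace zero, the product is zero. Thus $(\diag(\mu)-M)\Sigma=0$, and the diagonal entries give $\mu_jv_j^2=\sum_iM_{ji}\Sigma_{ij}$. Since $|\Sigma_{ij}|\le v_iv_j$,
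\begin{equation}\label{eq:muupper}
\mu_j\le\frac1\eta\sum_i|M_{ji}| .
\end{equation}
For each $k$, the sum of $|c_{ki}c_{kj}|$ over ordered pairs $i\ne j$ is at most $2mc+m(m-1)c^2=mb$. Summing \eqref{eq:muupper} over $j$ gives the upper bound in \eqref{eq:pricebounds}. It remains to construct a triple that also meets the lower bound.

\emph{Positive gains.} Take $\Sigma=vv^T$. Let $k$ attain the minimum in \eqref{eq:rates}, let $\omega$ be the $k$th unit vector, and put $\mu_j=(Mv)_j/v_j$. For every vector $x$,
\[
x^*(\diag(\mu)-M)x=\frac12\sum_{i,j}M_{ij}v_iv_j\left|\frac{x_i}{v_i}-\frac{x_j}{v_j}\right|^2 .
\]
This is nonnegative and vanishes at $x=v$, so \eqref{eq:B} holds. Also $\mu_j\ge\eta\,c_{kj}\sum_{i\ne j}c_{ki}\ge\eta\ell$. For $j=k$ the last step uses $c_0\le1$.

\emph{Other gains.} By the minimax theorem, the bilinear function $\sum_k\omega_k\bc_k\Sigma\bc_k^*$ has a saddle point $(\omega,\Sigma)$, where $\omega$ minimizes over $\{\omega\ge0:\sum_k\omega_ky_k=1\}$ and $\Sigma$ maximizes over $\mathcal S(Q)$. This $\Sigma$ is optimal in \eqref{eq:rates}, and $\omega$ is supported on the receivers that attain the minimum there. Rescale $\omega$ so that its largest entry, say $\omega_k$, equals one.

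The matrix $\Sigma$ maximizes $\tr(M\Sigma)$ over $\mathcal S(Q)$. This program is strictly feasible, because $\diag(v_j^2)\succ0$. Semidefinite duality therefore gives a vector $\mu$ satisfying \eqref{eq:B}. It is nonnegative because $M$ has zero diagonal.

All entries of $\omega$ are at most one, so $|M_{ij}|\le b$, and \eqref{eq:muupper} gives $\mu_j\le mb/\eta$ for every $j$. On the other hand, for $j\ne k$,
\[
|M_{kj}|=\Bigl|c_{kj}+\omega_j\bar c_{jk}+\sum_{i\ne j,k}\omega_i\bar c_{ik}c_{ij}\Bigr|\ge\delta>0 .
\]
The principal $2\times2$ minors of $\diag(\mu)-M$ now give $\mu_j\mu_k\ge\delta^2$. Hence every entry of $\mu$, including $\mu_k$, is at least $\delta^2\eta/(mb)=K\ell\eta\ge\Omega\ell\eta$.
\end{IEEEproof}

The second step controls the weights $p_j$. The bound does not depend on $Q$, even when \eqref{eq:S} is close to singular.

\begin{lemma}\label{lem:weights}
If \eqref{eq:B} holds, then \eqref{eq:S} has a unique solution $p$, and
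\begin{equation}\label{eq:pbound}
\mu_j\le p_j\le\mu_j+c^2\Bigl[\Omega(P+\sigma)+P\sum_i\mu_i\Bigr].
\end{equation}
\end{lemma}

\begin{IEEEproof}
The coefficient matrix of $p$ on the right of \eqref{eq:S} is $(\Gamma A)^T$, with $\Gamma=\diag(Q_i/s_i)$. By Lemma \ref{lem:inner} and the Neumann series, the solution is unique and satisfies $p\ge\mu$.

Put $z_i=(\omega_it_i+p_iQ_i)/s_i\ge0$, so that $p=\mu+A^Tz$. Taking the inner product with $Q$ gives
\[
\sum_jp_jQ_j=\sum_j\mu_jQ_j+\sum_iz_i(s_i-1),
\qquad\text{that is,}\qquad
\sum_iz_i=\sum_j\mu_jQ_j+\sum_i\omega_it_i .
\]
Furthermore,
\[
\sum_i\omega_it_i=\sum_i\omega_i\Bigl(1+\sum_j|c_{ij}|^2P_j\Bigr)+\tr(M\Sigma)\le\Omega(P+\sigma)+\sum_j\mu_j(P_j-Q_j),
\]
by \eqref{eq:B}. Thus $\sum_iz_i\le\Omega(P+\sigma)+P\sum_j\mu_j$. Since $a_{ij}\le c^2$, the upper bound follows.
\end{IEEEproof}

Now let $r_0(Q)\ge R_0^*$. Take $\Sigma,\omega,\mu,p$ from the two lemmas, and put $u_k=1/(2\gamma^2)$. Since $s_k\le\sigma$ and $2\gamma\sigma\le1$, each of the two terms in \eqref{eq:U} is at most $1/2$. So \eqref{eq:U} holds and $u_k>s_k^2$. Since $Q_k\le P(1-\eta^2)$,
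\[
\kappa_k=\frac{1+2\gamma^2Q_k}{1-2\gamma^2s_k}\le\bar\kappa:=\frac{1+2\gamma^2P(1-\eta^2)}{1-\gamma}.
\]
By \eqref{eq:pbound}, \eqref{eq:pricebounds} and \eqref{eq:eta},
\begin{align*}
\sum_ia_{ij}\kappa_ip_i\le c^2\bar\kappa\sum_{i\ne j}p_i
&\le c^2\bar\kappa\Bigl[\sigma\sum_i\mu_i+\gamma^2\Omega(P+\sigma)\Bigr]\\
&\le\Omega\gamma^2\bar\kappa\Bigl[\frac{b\sigma}\eta+c^2(P+\sigma)\Bigr]\le\Omega\ell\eta\le\mu_j .
\end{align*}
This is \eqref{eq:P}, so Theorem \ref{thm:upper} applies. Whenever $\omega_k>0$, we have $\frac12\log(t_k/s_k)=r_0(Q)+r_k(Q)$. We have therefore proved that, for every $Q$ with $r_0(Q)\ge R_0^*$, all tuples in $\mathcal C$ satisfy
\begin{equation}\label{eq:support}
\sum_{k=0}^Kw_k\bigl(R_k-r_k(Q)\bigr)\le0,
\end{equation}
with strictly positive weights $w_0=\sum_k\omega_kt_k$ and $w_k=\omega_kt_k+p_ky_k$.

Finally, take a tuple in $\mathcal C$ with $R_0\ge R_0^*$. Call $\lambda\in[0,1]$ \emph{feasible} if some power allocation $Q$ has $r_0(Q)\ge R_0$ and $r_k(Q)=\lambda R_k$ for all $k\ge1$.

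The value $\lambda=0$ is feasible. Indeed, Fano's inequality gives $R_0\le\frac12\log(1+\bc_kC\bc_k^*)+o(1)$ for every $k$. Raising the diagonal of $C$ to $(P_j)$ shows that $R_0\le r_0(0)$.

The function $r_0$ is continuous, because $\mathcal S(Q)$ consists of the matrices $\diag(v)\Phi\diag(v)$ with $\Phi$ in the compact set of correlation matrices. So there is a largest feasible $\lambda$. Let $Q$ be its allocation, and suppose $\lambda<1$. By Lemma \ref{lem:price}, $Q_j<P_j$ for all $j$.

If $r_0(Q)>R_0$, then formula \eqref{eq:power} and continuity show that a slightly larger $\lambda$ is feasible, which is impossible. If $r_0(Q)=R_0$, then \eqref{eq:support} reads $(1-\lambda)\sum_{k\ge1}w_kR_k\le0$. All private rates then vanish and the value $1$ is feasible, which is again impossible.

Hence $\lambda=1$. Together with Lemma \ref{lem:inner}, this proves both forms of Theorem \ref{thm:main}. \hfill\IEEEQED

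\section{The Common Message Rate Needed for Optimality}\label{sec:threshold}

The best possible threshold for a given channel is
\[
\bar R_0=\sup\{R_0:(R_0,\dots,R_K)\in\mathcal C\setminus\mathcal R\}.
\]
Theorem \ref{thm:main} says that $\bar R_0\le R_0^*$.

We first note that \eqref{eq:phase} cannot simply be dropped. Take $K=3$, $c_{12}=c_{23}=c\in(0,1/2)$, all other cross gains zero, and $P_2=P_3=4P_1$. Consider $Q=(0,Q_2,0)$ with $Q_2>0$ small. Only receiver 1 limits the common rate. Transmitter 3 can therefore add a private codeword of small power and much smaller rate, decoded at receivers 2 and 3, without lowering any other rate. In $\mathcal R$, however, $R_3>0$ forces a larger $Q_2$ and hence a smaller $r_0$. So here $\bar R_0$ equals the largest common rate $r_0(0)$, however small $c$ is.

For symmetric channels, our threshold has the right order.

\begin{theorem}\label{thm:sharp}
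Fix $K$, and consider the real channel in which all cross gains equal $c>0$ and all powers equal $P$.
\begin{enumerate}
\item For fixed $P$, as $c\to0$,
\[
\bigl(m^2-o(1)\bigr)\frac{c^2P}{2(1+P)}\le\bar R_0\le\bigl((m+\sqrt{2m})^2+o(1)\bigr)\frac{c^2P}{2(1+P)} .
\]
\item For $P=c^{-\beta}$ with $0\le\beta<3$,
\[
\lim_{c\to0}\frac{\bar R_0}{\log(1/c)}=\max\Bigl\{\beta-\frac52,\,0\Bigr\},
\]
and $\bar R_0\to0$ if $\beta<5/2$.
\end{enumerate}
\end{theorem}

The ratio of the two constants in the first part tends to one as $K$ grows. In the second part, $\beta=3$ is the exponent at which the low interference condition $2\gamma\sigma\le1$ fails.

\begin{IEEEproof}
\emph{Upper bounds.} For fixed $P$, put $\eta=xc$ with $x>\sqrt{2m}$. The two sides of \eqref{eq:eta} are asymptotic to $x^2c^3$ and $2mc^3$. So Theorem \ref{thm:main} applies for small $c$, and \eqref{eq:threshold} gives the upper bound in the first part.

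For $\beta<5/2$, Corollary \ref{cor:pattern} gives $\bar R_0\to0$. For $5/2\le\beta<3$, put $1-\eta^2=\zeta c^{2\beta-5}$ with $0<\zeta\le1/2$. The left side of \eqref{eq:eta} is at least $c/2$. The right side is $O(c^{4-\beta}+\zeta c)$, with a constant that depends only on $K$. Also $\gamma\sigma\to0$. For a small fixed $\zeta$, the theorem therefore gives $\bar R_0\le(\beta-5/2)\log(1/c)+O(1)$.

\emph{Lower bound for fixed $P$.} We adapt the corner point scheme of \cite{Costa85}. Let $c<1$. Transmitter 1 sends only $W_1$, at power $P$. The others send one common codeword at power $P-\epsilon$. Transmitter 2 adds a codeword for $W_2$, of power $\epsilon$ and sufficiently small positive rate.

All receivers decode $W_0$ first. As $\epsilon\to0$, the smallest signal to interference and noise ratio (SINR) is that of receiver 1, and it tends to $m^2c^2P/(1+P)$. Receivers 1 and 2 then decode $W_2$. Receiver 1 cancels it and attains $R_1=\frac12\log(1+P)$.

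In $\mathcal R$, this value of $R_1$ forces $Q_2=0$, and hence $R_2=0$. Thus
\[
\bar R_0\ge\frac12\log\left(1+\frac{m^2c^2P}{1+P}\right).
\]

\emph{Lower bound for $5/2<\beta<3$.} Fix $0<\epsilon<\beta-5/2$, and put
\[
q=c^{-(5-\beta+2\epsilon)},\qquad B=c^{-4-\epsilon}.
\]
Note that $q=o(P)$. We will improve on the allocation $(q,q,0,\dots,0)$. For this allocation write
\[
s=1+c^2q,\qquad y=s+q,\qquad t=y+F(P-q),\qquad F(V)=\bigl((1+c)\sqrt V+(K-2)c\sqrt P\bigr)^2 .
\]
Users 1 and 2 have private rate $r=\frac12\log(y/s)$. Any other receiver has a strictly larger SINR for the common signal. So the common rate is
\begin{equation}\label{eq:base}
r_0=\frac12\log\frac ty=\Bigl(\beta-\frac52-\epsilon\Bigr)\log\frac1c+o(1).
\end{equation}
Writing $F'=F'(P-q)$, we have $0\le F'-1-c^2=O(c)$. Differentiating in $q$ gives
\begin{equation}\label{eq:slope}
r'=\frac1{2sy},\qquad-r_0'\ge\frac1{2y}=sr' .
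\end{equation}

The improved scheme uses rare bursts of high power, as in \cite{Costa11}. Here the common message also selects the direction of each burst, so that the outputs remain almost Gaussian.

Group the channel uses into super-symbols of length $n$. Let $W=(X_0,\Theta,J)$ have independent components: $X_0\sim\mathcal N(0,I_n)$, $\Theta$ uniform on the unit sphere, and $J$ uniform on $\{1,2\}$. Put $V_n=P-q-B/(2n)$, and let
\[
X_j=\sqrt{V_n}\,X_0+X_j'\quad(j=1,2),\qquad X_j=\sqrt P\,X_0\quad(j\ge3).
\]
Given $W$, the vectors $X_1',X_2'$ are independent centered Gaussians. Each has variance $q$ in every direction orthogonal to $\Theta$. Along $\Theta$, the vector $X_J'$ has an independent component of variance $B$, and the other vector has none. The power constraints hold. Superposition coding over super-symbols achieves $nR_0=\min_kI(W;Y_k)$ and $nR_k=I(X_k;Y_k|W)$.

For the private rates we get
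\begin{equation}\label{eq:gain}
nR_1=nR_2=(n-1)r+\frac14\log(1+B)\ge nr+1
\end{equation}
for small $c$, because $r\le\frac12\log(1+c^{-2})$.

For the common rate, fix $c$ and let $n\to\infty$. For $k\ge3$, the bound $I(W;Y_k)\ge I(X_0;Y_k|\Theta,J)$ exceeds $nr_0$ by an amount of order $n$. So only $k=1,2$ matter.

For these receivers put $t_n=y+F(V_n)$. Let $\tilde y=1+B$ if $J=k$, and $\tilde y=1+c^2B$ otherwise. Given $(\Theta,J)$, the output $Y_k$ is Gaussian, with variance $t_n$ orthogonally to $\Theta$ and variance $t_n+\tilde y-y$ along $\Theta$. With $D_n=D(Y_k\|\mathcal N(0,t_nI_n))$, it follows that
\begin{equation}\label{eq:IW}
I(W;Y_k)=\frac n2\log\frac{t_n}y+\frac{\E\tilde y-y}{2t_n}-\frac12\E\log\frac{\tilde y}y-D_n .
\end{equation}

We claim that $D_n\to0$. Both laws are spherically symmetric, so $D_n=D(\chi^2_{n-1}+\xi_n\|\chi_n^2)$. Here $\xi_n\ge0$ is independent of $\chi^2_{n-1}$ and has bounded second moment. For a constant $x\ge0$ and $n>5$,
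\[
D(\chi^2_{n-1}+x\|\chi^2_n)-D(\chi^2_{n-1}\|\chi^2_n)
=\frac x2-\frac{n-2}2\,\E\log\Bigl(1+\frac x{\chi^2_{n-1}}\Bigr)\le\frac{x^2}{4(n-5)} .
\]
To get the inequality, replace $n-2$ by $n-3$ and use $\log(1+z)\ge z-z^2/2$. The first two inverse moments of $\chi^2_{n-1}$ are $1/(n-3)$ and $1/((n-3)(n-5))$. If $\phi$ is the log-gamma function, then
\[
D(\chi^2_{n-1}\|\chi^2_n)=\phi\bigl(\tfrac n2\bigr)-\phi\bigl(\tfrac{n-1}2\bigr)-\tfrac12\phi'\bigl(\tfrac{n-1}2\bigr)\to0,
\]
since $\phi''$ vanishes at infinity. The claim follows from the convexity of relative entropy.

Since $n\log(t_n/t)\to-F'B/(2t)$, equation \eqref{eq:IW} gives $nR_0=nr_0-L+o(1)$, where
\[
L=\frac{(F'-1-c^2)B}{4t}+\frac{y-1}{2t}+\frac12\E\log\frac{\tilde y}y .
\]
As $t\ge P$, we have $L=O(cB/P+\log(1/c))=O(c^{\beta-3-\epsilon})$. On the other hand $s\ge c^{\beta-3-2\epsilon}$. Hence $L\le s/4$ for small $c$.

Now share time equally between this scheme and the scheme of Lemma \ref{lem:inner} with $q$ replaced by $q-1/(2nr')$. By \eqref{eq:slope}, and up to $o(1/n)$, the latter has private rates $r-1/(2n)$ and common rate at least $r_0+s/(2n)$. By \eqref{eq:gain} and $L\le s/4$, the average has $R_0>r_0$ and $R_1,R_2>r$ for large $n$.

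This tuple is not in $\mathcal R$. Indeed, an allocation $Q$ with $r_1(Q),r_2(Q)\ge r$ satisfies
\[
\min\{Q_1,Q_2\}\ge(q/s)\bigl(1+c^2\min\{Q_1,Q_2\}\bigr),
\]
so $Q_1,Q_2\ge q$. Its common rate is then at most $r_0$, because the right side of \eqref{eq:intro} decreases in each $Q_j$. Thus $\bar R_0\ge r_0$. Using \eqref{eq:base} and letting $\epsilon\to0$ finishes the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

For $K$-user Gaussian interference channels that meet the low interference conditions of Theorem \ref{thm:main}, we found the exact capacity region at every common rate above an explicit threshold. There, minimal private powers and multicast beamforming are optimal, and neither rate splitting, time sharing nor structured codes can improve on them. For symmetric channels, the threshold has the best possible order at fixed power and the best possible growth rate for $P=c^{-\beta}$, $0\le\beta<3$. The capacity region below the threshold remains open, as does the exact constant in the first part of Theorem \ref{thm:sharp}.

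\begin{thebibliography}{99}

\bibitem{Sato81}
H.~Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~6, pp. 786--788, 1981.

\bibitem{Etkin08}
R.~Etkin, D.~Tse, and H.~Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, pp. 5534--5562, 2008.

\bibitem{Annapureddy09}
V.~S. Annapureddy and V.~V. Veeravalli, ``Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp. 3032--3050, 2009.

\bibitem{Shang09}
X.~Shang, G.~Kramer, and B.~Chen, ``A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~2, pp. 689--699, 2009.

\bibitem{Motahari09}
A.~S. Motahari and A.~K. Khandani, ``Capacity bounds for the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~2, pp. 620--643, 2009.

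\bibitem{Shang08}
X.~Shang, G.~Kramer, and B.~Chen, ``New outer bounds on the capacity region of Gaussian interference channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008.

\bibitem{TanJafar26}
S.~Tan and S.~A. Jafar, ``An exact universal noisy-interference region in reduced parameters for the two-user Gaussian interference channel,'' arXiv:2612.33640, 2026.

\bibitem{Tan80}
H.~H. Tan, ``Two-user interference channels with correlated information sources,'' \emph{Information and Control}, vol.~44, no.~1, pp. 77--104, 1980.

\bibitem{Jiang08}
J.~Jiang, Y.~Xin, and H.~K. Garg, ``Interference channels with common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, pp. 171--187, 2008.

\bibitem{Maric07}
I.~Mari\'c, R.~D. Yates, and G.~Kramer, ``Capacity of interference channels with partial transmitter cooperation,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, pp. 3536--3548, 2007.

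\bibitem{Vaze12}
C.~S. Vaze and M.~K. Varanasi, ``Independent signaling achieves the capacity region of the Gaussian interference channel with common information to within one bit,'' arXiv:1202.6658, 2012.

\bibitem{Farsani12}
R.~K. Farsani, ``Fundamental limits of communications in interference networks, Part III: Information flow in strong interference regime,'' arXiv:1207.3035, 2012.

\bibitem{GengLiu14}
Q.~Geng and T.~Liu, ``Symmetric two-user Gaussian interference channel with common messages,'' arXiv:1401.5092, 2014.

\bibitem{Guo05}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp. 1261--1282, 2005.

\bibitem{Dembo91}
A.~Dembo, T.~M. Cover, and J.~A. Thomas, ``Information theoretic inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~6, pp. 1501--1518, 1991.

\bibitem{Sidiropoulos06}
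N.~D. Sidiropoulos, T.~N. Davidson, and Z.-Q. Luo, ``Transmit beamforming for physical-layer multicasting,'' \emph{IEEE Trans. Signal Process.}, vol.~54, no.~6, pp. 2239--2251, 2006.

\bibitem{Foschini93}
G.~J. Foschini and Z.~Miljanic, ``A simple distributed autonomous power control algorithm and its convergence,'' \emph{IEEE Trans. Veh. Technol.}, vol.~42, no.~4, pp. 641--646, 1993.

\bibitem{Costa85}
M.~H.~M. Costa, ``On the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~5, pp. 607--615, 1985.

\bibitem{Costa11}
M.~H.~M. Costa, ``Noisebergs in Z Gaussian interference channels,'' in \emph{Proc. Information Theory and Applications Workshop}, 2011.

\end{thebibliography}

\end{document}
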